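# Pooled Sketches for Robust Regression at the Rate of Optimal Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahabadi, Woodruff and Zhou simulate $T$ steps of stochastic gradient descent (SGD) with optimal importance sampling in one pass over a $d$-dimensional regression problem. Their algorithm uses $\tilde O(Td^2)$ words, whereas uniform sampling uses $O(Td)$. We show that the extra factor of $d$ is not needed for the convergence rate. For every even convex loss whose derivative is concave on $(0,\infty)$, including the Huber loss and $L_p$ for $1\le p\le2$, we attain the importance sampling rate in one pass with $\tilde O(Td+\sqrt T\,d^2)$ words. For the Huber loss, we prove that the space complexity of the standard convergence guarantee is $\tilde\Theta(Td+\sqrt T\,d\min\{T,d\})$. Up to logarithms, this always saves a factor of $\sqrt d$, and it equals the cost of uniform sampling once $T\ge d^2$. The algorithm stores signed sums of rows and decodes from them unbiased gradients whose excess variance lies in directions where the objective is curved.

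## 1 Introduction

Let the rows $a_1,\dots,a_n\in\mathbb R^d$ of a matrix $A$ arrive in a stream with labels $b_1,\dots,b_n$. For an even convex measure function $M$, we study the problem

$$\min_{x\in\mathcal K}F(x):=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=M(\langle a_i,x\rangle-b_i),$$

where $\mathcal K$ is a nonempty closed convex subset of the ball $B_D=\{x:\|x\|\le D\}$. We write $x^*$ for a minimizer. The main example is the Huber loss $H$, which equals $r^2/2$ for $|r|\le1$ and $|r|-1/2$ otherwise.

An SGD step that looks at one row has the smallest variance when row $i$ is chosen with probability proportional to $\|\nabla f_i(x)\|$; see [ZZ15, NSW16]. Its second moment is then $\sigma(x)^2$, where

$$\sigma(x)=\frac1n\sum_i\|\nabla f_i(x)\|,\qquad \sigma_*=\sigma(x^*).$$

If $f_i$ is $L_i$-smooth and $\bar L=\frac1n\sum_iL_i$, then $T$ such steps give error $O(\mathcal B_T)$, where

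$$\mathcal B_T=\frac{D\sigma_*}{\sqrt T}+\frac{\bar LD^2}{T}.\tag{1}$$

For uniform sampling, the mean gradient norm $\sigma_*$ is replaced by the root mean square. This is much larger when a few outliers carry most of the gradient.

The difficulty in a stream is that $x^*$, and hence the set of outliers, is unknown while the rows arrive. Mahabadi, Woodruff and Zhou [MWZ22] address it with a one-pass data structure that supplies $T$ importance samples using $\tilde O(Td^2)$ words. The two standard approaches both stop at this bound.

**Example 1.1 (Samplers).** Take $d/2$ groups of $T$ rows with label zero. The rows of group $j$ are $(e_j,v)$, for independent random $v\in\{\pm1\}^{d/2}$. At $x=e_j$, only group $j$ has nonzero Huber gradients, so $T$ samples reveal a constant fraction of that group. Since $j$ can be chosen after the pass, a sampler for arbitrary queries must retain $\Omega(Td^2)$ bits.

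**Example 1.2 (Coresets).** Relative-error coresets at the corresponding accuracy $\varepsilon=T^{-1/2}$ occupy $\tilde O(d^2/\varepsilon^2)=\tilde O(Td^2)$ words [JLLS24, WWXZ26]. Li [Li26] proved that this is necessary for any data structure that preserves $\|Ax\|_1$ for all $x$.

We show that the rate can nevertheless be attained in polynomially less space. Call $M$ *admissible* if it is even and convex, $M(0)=0$, and $\psi=M'$ exists and is concave on $(0,\infty)$. To include nonsmooth losses, define $\sigma_*=\frac1n\sum_i\|g_i^*\|$ for any subgradients $g_i^*\in\partial f_i(x^*)$ satisfying $\langle\sum_ig_i^*,x-x^*\rangle\ge0$ on $\mathcal K$.

**Theorem 1.3.** *Let $M$ be admissible, $T\ge1$ and $\delta\in(0,1)$. Let $G$ be a known upper bound on all gradient norms over $B_D$. There is a one-pass algorithm that uses*

$$(Td+\sqrt T\,d^2)\,\mathrm{polylog}(2Td/\delta)$$

*words and, with probability at least $0.9$, outputs $\hat x\in\mathcal K$ with*

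$$F(\hat x)-F(x^*)\le\frac{D(\sigma_*+\delta G)}{\sqrt T}.$$

*The pass takes $\tilde O(n+\mathrm{nnz}(A))+\mathrm{poly}(T,d,1/\delta)$ time. Post-processing takes $\mathrm{poly}(T,d,\log\frac1\delta)$ arithmetic operations and convex projections.*

The algorithm is not told $\sigma_*$, and it needs $\mathcal K$ only after the pass. The smoothness term of (1) is replaced by a term that can be made inverse-polynomially small at polylogarithmic cost in space.

Our second theorem determines the space needed for (1).

**Theorem 1.4.** *Let $\mathcal K=B_D$ and $\min\{T,d\}\ge C\log^{10}(2Td)$ for a large constant $C$. The one-pass space complexity of finding $\hat x\in\mathcal K$ with $F(\hat x)-F(x^*)\le\mathcal B_T$, with probability $2/3$, is*

1. *$\tilde\Theta(Td+\sqrt T\,d\min\{T,d\})$ for the Huber loss;*
2. *$\tilde\Theta(T^{3/2}d)$ for the Huber loss with a dead zone, $H_{\rm dz}(r)=H(\max\{|r|-1,0\})$.*

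Ignoring logarithms, the bounds for the Huber loss are as follows.

| Range | [MWZ22] | Optimal space |
|---|---|---|
| $T\le d$ | $Td^2$ | $T^{3/2}d$ |
| $d\le T\le d^2$ | $Td^2$ | $\sqrt T\,d^2$ |
| $T\ge d^2$ | $Td^2$ | $Td$ |

In particular, Theorem 1.3 is optimal for $T\ge d$ in the range of Theorem 1.4. We do not know whether its stronger guarantee, without the smoothness term, is optimal for $T<d$.

Our improvement over [MWZ22] is in space. We output a solution rather than samples, and the additive term in our preprocessing time is larger than theirs. Other work on the memory needed to match SGD [ABLMW20] and on dimension-free sampling [AMOP26] gives bounds in terms of worst-case Lipschitz constants rather than $\sigma_*$.

### 1.1 Our Techniques

For intuition, take the Huber loss with unit rows. Suppose an $\alpha$ fraction of the rows are outliers and the rest fit exactly. Split $\Sigma=A^\top A/n$ as $\Sigma_{\rm in}+\Sigma_{\rm out}$, so that $\operatorname{tr}\Sigma_{\rm out}=\alpha$.

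**Unbiased gradients from pools.** A signed sum of $1/\alpha$ random rows, which we call a *pool*, costs $O(d)$ words and often contains an outlier. Treating it as one row gives a biased gradient. We remove the bias exactly by telescoping over pool sizes $1,2,4,\dots$. The resulting covariance is $\tilde O(\alpha)\Sigma$.

Signed sums at geometric sampling rates appear in [VZ12, CW15]. The telescoping follows the ideas of multilevel Monte Carlo [Gil08] and recursive sketching [BO13].

**Moving the variance.** The total variance is still about $\alpha$, as for uniform sampling. However, the part $\alpha\Sigma_{\rm out}$ has trace $\alpha^2$, as for optimal importance sampling. The other part, $\alpha\Sigma_{\rm in}$, is proportional to the Hessian and can be suppressed by preconditioning. We build the preconditioner from pools in which no outlier is detected. Its analysis adapts the leave-one-out argument of [CLMMPS15]. We then halve the error in epochs, as in [HK14].

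**Nonsmooth losses.** We first solve a smoothed problem [Nes05]. Pools without outliers then give convex constraints that retain $x^*$ and force the smoothing error to be small. We solve the smoothed problem again under these constraints.

**Lower bound.** We use the geometry of [Li26], which builds on [LWW21]: random vectors are attached to the vertices of nearly orthogonal Boolean cubes. Those papers decode from function values. We decode from an approximate minimizer, and the number of cubes is limited by the curvature that the inactive cubes contribute. This limit produces the three ranges above.

### 1.2 Applications

**Robust estimators.** Theorem 1.3 covers $|r|^p$ for $1\le p\le2$, the Huber loss with any threshold, and the Fair, $L_1$–$L_2$ and $\log\cosh$ losses.

**Ridge, Lasso and group Lasso.** The constrained forms of these problems are choices of $\mathcal K$. The same sketch serves each of them, and the constraint level can be fixed after the pass, independently of the sketch's randomness.

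**Losses that are flat at zero.** The derivative of $H_{\rm dz}$ is continuous and piecewise linear. Even so, Theorem 1.4 shows that $\tilde O(Td^2)$ space cannot achieve (1) for this loss when $T\gg d^2$. Some condition at the origin is therefore necessary.

### 1.3 Preliminaries

We write $\|z\|_P^2=z^\top Pz$ and $c(t)=\max\{-1,\min\{1,t\}\}$. For $\theta\ge0$, let

$$h_\theta(r)=\max_{|p|\le1}\,(pr-\theta p^2/2).$$

Thus $h_0=|\cdot|$, $h_1=H$, and $h_\theta'(r)=c(r/\theta)$ for $\theta>0$. The function $h_\theta$ is nonincreasing in $\theta$.

Inputs are fixed-point numbers with $O(\log(nTd))$ bits, and $D$ and $1/D$ are polynomially bounded. The values $n$ and $D$ are known. A word has $O(\log(nTd/\delta))$ bits, and tildes hide powers of this logarithm. Space means the memory kept during the pass. Time is counted in real arithmetic, with unit cost for evaluating $M$ and $\psi$ and for drawing from the scalar distributions below. A convex projection is a projection, in a norm $\|\cdot\|_P$, onto $\mathcal K$ intersected with explicit polyhedral constraints.

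We use the following standard facts.

- **Paley–Zygmund.** If $Y\ge0$ and $t\in[0,1]$, then $\Pr[Y\ge t\,\mathbb EY]\ge(1-t)^2(\mathbb EY)^2/\mathbb EY^2$.
- **Uniform convergence** [LLS01]. For a family of sets of VC dimension $O(d)$, a sample of size $O(d+\log\frac1\gamma)$ estimates all their probabilities within $1/64$, with probability $1-\gamma$.
- **Adaptive step sizes** [SM10]. Projected gradient descent on $\mathcal K$, with step sizes proportional to $D(\sum_{s\le t}\|g_s\|^2)^{-1/2}$, satisfies $\sum_t\langle g_t,x_t-x^*\rangle\le3D(\sum_t\|g_t\|^2)^{1/2}$.

By the last fact, after $m$ steps with unbiased gradients, the mean excess $e=\frac1m\sum_t\mathbb E[F(x_t)-F(x^*)]$ satisfies

$$e^2\le\frac{9D^2}{m^2}\sum_t\mathbb E\|g_t\|^2.\tag{2}$$

For smooth convex $f_i$, the quantity $\|\nabla f_i(x)-\nabla f_i(x^*)\|^2$ is at most $2L_i$ times the Bregman divergence of $f_i$. Cauchy–Schwarz and the optimality of $x^*$ give

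$$|\sigma(x)-\sigma_*|\le\sqrt{2\bar L\,(F(x)-F(x^*))}\qquad(x\in\mathcal K).\tag{3}$$

For $T$ steps of optimal importance sampling, (2) and (3) give $e^2\le9D^2(2\sigma_*^2+4\bar Le)/T$. This is the bound $e=O(\mathcal B_T)$ stated above.

## 2 Pooled Sketches

In Sections 2 and 3 we rescale so that $D=1$. For a large constant $C$, set

$$\lambda=\lceil C\log(2Td/\delta)\rceil,\quad \gamma=\lambda^{-2},\quad \varepsilon=\frac1{\lambda^{10}\sqrt T},\quad W=\frac{20G}{\gamma^4\varepsilon},\quad K=2^\lambda.$$

A *guess* is a number $\sigma\in\{G,G/2,G/4,\dots\}$ with $\sigma\ge\delta G$. Put $\alpha=\sigma/W$. Every guess satisfies $2^{-\lambda}\le\varepsilon\alpha$.

The *right guess* is the smallest guess that is at least $\sigma_*$. It satisfies $\sigma\le2(\sigma_*+\delta G)$. The stored data do not depend on the guess, and the analysis concerns the right guess.

### 2.1 From Rows to Atoms

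Call row $i$ *near* if $a_i\ne0$ and $|b_i|\le2\|a_i\|$, and *far* otherwise. Split $F=F_{\rm far}+F_{\rm near}$ accordingly. Set $\Phi=F/W$ and $\Phi_0=F_{\rm far}/W$.

For a far row let $G_i=\|a_i\|\psi(|b_i|)$, with $G_i=0$ if $a_i=0$. On the unit ball, its residual has magnitude between $|b_i|/2$ and $3|b_i|/2$. By concavity, its gradient norm is between $G_i/2$ and $3G_i/2$. Sampling far rows proportionally to $G_i$ therefore gives unbiased estimates of both $\nabla F_{\rm far}(x)$ and $F_{\rm far}(x)-F_{\rm far}(0)$, each of norm at most $3\sigma_*$.

For a near row let $G_i=\|a_i\|\psi(3\|a_i\|)\le3G$. We may assume $M\not\equiv0$, so that $G_i>0$. The function $t\mapsto\psi(\|a_i\|t)/\psi(3\|a_i\|)$ is nonnegative, nondecreasing and concave on $(0,3]$, and equals one at $3$. Integrating its second derivative represents it as $\mathbb E\min\{t/\theta,1\}$ for a random $\theta\in[0,3]$, where $t/0=\infty$. Hence

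$$f_i(x)=G_i\,\mathbb E_\theta\,h_\theta\big((\langle a_i,x\rangle-b_i)/\|a_i\|\big).$$

An *atom* $(v,\beta,\theta)$ is drawn as follows. Choose $i\in[n]$ uniformly. If row $i$ is near, then with probability $G_i/W$ output $(a_i/\|a_i\|,\,b_i/\|a_i\|,\,\theta)$, with $\theta$ as above. In every other case output $(0,0,3)$. Writing $r(x)=\langle v,x\rangle-\beta$, we have

$$\Phi(x)=\Phi_0(x)+\mathbb E\,h_\theta(r(x)),\qquad\|v\|\le1,\qquad|r(x)|\le3.$$

**Lemma 2.1.** *There is a random variable $p\in[-1,1]$, jointly distributed with the atom, such that $\mathbb E|p|\le\alpha$ and*

$$\Phi_0(x)+\mathbb E[p\,r(x)-\theta p^2/2]\ge\Phi(x^*)-\varepsilon\alpha\qquad(x\in\mathcal K),\tag{4}$$

$$\mathbb E\big[\mathbf 1_{\theta<\varepsilon}\min\{h_\theta(r(x^*)),\varepsilon\}\big]\le2\varepsilon\alpha.\tag{5}$$

*Proof.* Take $p\in\partial h_\theta(r(x^*))$. There is a choice only when $\theta=r(x^*)=0$, and we make it so that row $i$ contributes the subgradient $g_i^*$. Within each row $p$ has one sign, so $\mathbb E|p|\le\sigma_*/W$.

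The left side of (4) is convex. At $x^*$ it has value $\Phi(x^*)$ and gradient $\sum_ig_i^*/(nW)$. It is therefore at least $\Phi(x^*)$ on $\mathcal K$.

For (5), suppose $\theta<\varepsilon$. If $|r(x^*)|>\varepsilon$, then $|p|=1$. Otherwise $h_\theta(r(x^*))\le\varepsilon|p|$. The expectation is thus at most $\varepsilon\alpha$. ∎

The slack in (4) and (5) permits rounding. Round $v$ and $\beta$ toward zero, and round $\theta$ upward so that $1/\max\{\theta,\varepsilon\}$ lies on a fixed grid, each with error at most $2^{-\lambda}/10$. This preserves both inequalities and changes $\Phi$ by at most $\varepsilon\alpha$. All sums below can then be stored exactly in words.

### 2.2 Gradients and Values from Pools

Let $\vartheta=\max\{\theta,\varepsilon\}$ and $\ell(x)=r(x)/\vartheta$. Define

$$\tilde\Phi(x)=\Phi_0(x)+\mathbb E\,h_\vartheta(r(x)),\qquad\mu(x)=\mathbb E\,c(\ell(x))^2,\qquad\Sigma=\mathbb E\,vv^\top.$$

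Then $\tilde\Phi\le\Phi$ and $\nabla\tilde\Phi=\nabla\Phi_0+\mathbb E[c(\ell)v]$.

A *pool of size $k$* is formed from $k$ independent atoms and independent uniform signs $\xi_j$. It stores only the vector $u=\sum_j\xi_jv_j$ and the affine function $\rho=\sum_j\xi_j\ell_j$.

**Lemma 2.2.** *Let $Z_1,\dots,Z_k$ be i.i.d. and symmetric, with sum $\rho$, and let $\mu=\mathbb E\,c(Z_1)^2$. Then $\mathbb E\,c(\rho)^2\le k\mu$. If $k\mu\ge8$, then $\Pr[|\rho|\ge1]\ge3/32$.*

*Proof.* For the first claim, take expectations in

$$c(\rho)^2\le\sum_j\mathbf 1_{|Z_j|>1}+\Big(\sum_jZ_j\mathbf 1_{|Z_j|\le1}\Big)^2.$$

For the second, $\sum_jc(Z_j)^2$ has mean $k\mu$ and variance at most $k\mu$. By Chebyshev's inequality, $V=\sum_jZ_j^2\ge4$ with probability at least $1/2$. Given the magnitudes $|Z_j|$, we have $\mathbb E\rho^2=V$ and $\mathbb E\rho^4\le3V^2$. Paley–Zygmund gives $\Pr[\rho^2\ge V/4]\ge3/16$. ∎

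**Lemma 2.3.** *Take independent pools $(u_k,\rho_k)$ and $(u_k',\rho_k')$ of each size $k=1,2,4,\dots,K$. For fixed $x$, evaluate all their affine functions at $x$ and set*

$$g(x)=\frac{c(\rho_K)}{K}\,u_K+\sum_{k=1,2,4,\dots,K/2}\frac{c(\rho_k)-c(\rho_k+\rho_k')}{k}\,u_k.$$

*Then $\mathbb E\,g(x)=\mathbb E[c(\ell(x))v]$ and $\mathbb E\,g(x)g(x)^\top\preceq8\lambda^2(\mu(x)+\alpha)\,\Sigma$.*

*Proof.* Let $w_k=\mathbb E[c(\rho_k)u_k]/k$. The sum of two independent pools of size $k$ is a pool of size $2k$. By symmetry between the two,

$$w_{2k}=\frac1{2k}\mathbb E[c(\rho_k+\rho_k')(u_k+u_k')]=\frac1k\mathbb E[c(\rho_k+\rho_k')u_k].$$

The term indexed by $k$ thus has mean $w_k-w_{2k}$. The means telescope to $w_1$, which equals $\mathbb E[c(\ell)v]$ because $c$ is odd.

Next, $|c(\rho_k)-c(\rho_k+\rho_k')|\le2|c(\rho_k')|$, and the right side is independent of $u_k$. By Lemma 2.2, the second moment matrix of term $k$ is at most $4k^{-2}\cdot k\mu(x)\cdot k\Sigma$. That of the first term is at most $\Sigma/K\preceq\alpha\Sigma$. Apply Cauchy–Schwarz to the $\lambda+1$ terms. ∎

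To choose among the guesses, we also need function values.

**Lemma 2.4.** *From $O(\lambda)$ signed sums of input rows one can compute, for any fixed $x\in B_1$, an unbiased estimate of $F_{\rm near}(x)$ with second moment $O(\lambda^2)(F_{\rm near}(x)+\delta G)^2$.*

*Proof.* Let $Z$ be the randomly signed residual of a uniform row, replaced by zero if the row is far. Let $S_k,S_k'$ be independent sums of $k$ copies of $Z$. Define

$$\Delta(s,t)=M(s)+M(t)-\tfrac12M(s+t)-\tfrac12M(s-t).$$

The estimate is $M(S_K)/K+\sum_{k=1,2,4,\dots,K/2}\Delta(S_k,S_k')/(2k)$. With $\nu_k=\mathbb EM(S_k)/k$, term $k$ has mean $\nu_k-\nu_{2k}$. The total mean is $\nu_1=F_{\rm near}(x)$.

Since $\psi(t)/t$ is nonincreasing, $M(\sqrt{\cdot})$ is concave and hence subadditive. This gives $\Delta\ge0$, and so $\nu_k\le\nu_1$. Convexity gives $\Delta(s,t)\le\min\{M(s),M(t)\}$. Thus $\mathbb E\Delta(S_k,S_k')^2\le(\mathbb EM(S_k))^2\le k^2\nu_1^2$.

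For the first term, put $V=\sum_jZ_j^2$. The same concavity gives $M(S_K)\le\max\{1,S_K^2/V\}\sum_jM(Z_j)$. Averaging over signs and using $M(Z)\le3G$, we get

$$\mathbb EM(S_K)^2\le4(K^2\nu_1^2+9KG^2).$$

Finally, $1/K\le\delta^2$. ∎

## 3 SGD Algorithm and Analysis

For $s=2^{-i}\varepsilon$ with $0\le i\le\lambda$, define $\ell_s(x)=\mathbf 1_{\theta<s}\,r(x)/s$.

A *screened pool* uses one collection of atoms and $\lambda+1$ independent sign vectors. With the first sign vector it stores $u=\sum_j\xi_jv_j$ and all the functions $\chi_s=\sum_j\xi_j\ell_{s,j}$. With each of the others it stores a signed sum $\rho^{(t)}$ of the functions $\ell_j$. The pool *passes at $y$* if $|\rho^{(t)}(y)|\le1/2$ for all $t\in[\lambda]$.

Set

$$N=\frac{40d}\gamma,\quad\bar\tau=\max\Big\{\frac1{\gamma^3\varepsilon},2N\Big\},\quad\eta=\frac{\varepsilon}{66\lambda^2\bar\tau},\quad m=\Big\lceil\frac{80}{\gamma^2\eta}\Big\rceil,\quad\mathcal E_j=2^{-j}\gamma^3\varepsilon.$$

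Let $J$ be the first $j$ with $\mathcal E_j<20\varepsilon\alpha/\gamma$. Then $J\le\lambda$ and $\mathcal E_J\ge\varepsilon\alpha$. Also $m=(T+d\sqrt T)\lambda^{O(1)}$.

**Algorithm 1: SGD with pooled gradients**

*Preprocessing stage.* Store independent pools, screened pools, far-row samples and value estimators, enough for the steps below with any one guess. Each step uses fresh objects, but different guesses may share them.

*Subroutine* Descend$(\mathcal K')$. Start at any $y\in\mathcal K'$. Perform the following epoch for $j=0,\dots,J-1$, and then return $y$.

1. Take $N$ screened pools of size $2^j$. Set $P=\mathcal E_jI+\frac1{N2^j}\sum uu^\top$, summing over those that pass at $y$.
2. Set $x_1=y$. For $t\in[m]$, let $\hat g_t$ be $g(x_t)$ plus a far-row estimate of $\nabla\Phi_0(x_t)$. Let $x_{t+1}$ be the $\|\cdot\|_P$-projection of $x_t-\eta P^{-1}\hat g_t$ onto $\mathcal K'$.
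3. Replace $y$ by $x_t$ for a uniformly random $t\in[m]$.

*Gradient descent stage.* For each guess $\sigma$:

1. Let $y=$ Descend$(\mathcal K)$.
2. For each $i=0,\dots,J$, put $s=2^{-i}\varepsilon$ and take $N$ screened pools of size $2^{J-i}$. Form the convex constraint
$$\frac1N\sum_{\text{pools passing at }y}|\chi_s(x)|\le\frac1{32}.\tag{6}$$
3. Let $\mathcal K'$ be the set of points of $\mathcal K$ satisfying all these constraints. If it is nonempty, let $\hat x_\sigma=$ Descend$(\mathcal K')$.

Return the candidate $\hat x_\sigma$ with the smallest score (7), defined below.

We measure progress by a potential that also records movement along rows that currently fit. Let $\mathcal I_x$ be the event $|\ell(x)|\le1/2$, and set

$$\kappa(x)=\mathbb E\big[\mathbf 1_{\mathcal I_x}h_\vartheta(\langle v,x-x^*\rangle)\big],\qquad\Psi(x)=\tilde\Phi(x)-\Phi(x^*)+2\varepsilon\alpha+\tfrac12\kappa(x).$$

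**Lemma 3.1.** *For every $x\in\mathcal K$, we have $0\le\Psi(x)\le\mathcal E_0$ and*

1. *$\Psi(x)\le\langle\nabla\tilde\Phi(x),x-x^*\rangle+2\varepsilon\alpha$;*
2. *$\mu(x)\le2\alpha+4\Psi(x)/\varepsilon$;*
3. *$\mathbb E[\mathbf 1_{\mathcal I_x}\langle v,x-x^*\rangle^2]\le12\Psi(x)$;*
4. *$\mathbb E[\mathbf 1_{\mathcal I_x}\mathbf 1_{\theta<\varepsilon}\,h_\theta(r(x^*))]\le4\varepsilon\alpha+6\Psi(x)$.*

*Proof.* If $|r|\le\vartheta/2$, then

$$h_\vartheta(r+z)-h_\vartheta(r)-h_\vartheta'(r)z\ge\int_0^{|z|}\min\{t/\vartheta,1/2\}\,dt\ge\tfrac12h_\vartheta(z).$$

Using convexity for the other atoms and for $\Phi_0$, we obtain

$$\Phi(x^*)\ge\tilde\Phi(x^*)\ge\tilde\Phi(x)+\langle\nabla\tilde\Phi(x),x^*-x\rangle+\kappa(x)/2.$$

This is part 1. Since $\|\nabla\tilde\Phi\|\le3G/W$, it also gives $\Psi\le8G/W\le\mathcal E_0$.

Let $Q(x)=\mathbb E[h_\vartheta(r(x))-p\,r(x)+\vartheta p^2/2]$. Strong concavity in the definition of $h_\vartheta$ gives $Q(x)\ge\frac\varepsilon2\mathbb E(c(\ell(x))-p)^2$. From (4) and $\vartheta-\theta\le\varepsilon$, we get $\tilde\Phi(x)\ge Q(x)+\Phi(x^*)-2\varepsilon\alpha$. Therefore

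$$\Psi\ge Q+\kappa/2\ge0.$$

Part 2 follows from $c(\ell)^2\le2p^2+2(c(\ell)-p)^2$. Part 3 follows from $h_\vartheta(z)\ge h_3(z)=z^2/6$ for $|z|\le2$.

For part 4, atoms with $|r(x^*)|\le2\varepsilon$ contribute at most $4\varepsilon\alpha$ by (5). Every other contributing atom has $\vartheta=\varepsilon$ and $|r(x)|\le\varepsilon/2$. So $z=\langle v,x-x^*\rangle$ satisfies $|z|\ge\frac34|r(x^*)|>\varepsilon$, and $h_\theta(r(x^*))\le|r(x^*)|\le3h_\varepsilon(z)$. These atoms contribute at most $3\kappa\le6\Psi$. ∎

**Lemma 3.2.** *Let $j\le J$ and $\Psi(y)\le\mathcal E_j$. A screened pool of size $k\le2^j$ fails at $y$ with probability at most $\gamma/100$. Conditional on its atoms, it passes with probability at most $2^{-\lambda}$ if any of them lies outside $\mathcal I_y$.*

*Proof.* Lemma 3.1 gives $\mu(y)\le6\mathcal E_j/\varepsilon$. By Lemma 2.2 and Markov's inequality, the failure probability is at most $4\lambda k\mu(y)\le24\lambda\gamma^3\le\gamma/100$.

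Now suppose some atom has $|\ell(y)|>1/2$. In each test, whatever the other signs are, at least one choice of that atom's sign causes failure. ∎

The next lemma shows that the passing pools give a norm in which both the distance to $x^*$ and the gradient noise are small.

**Lemma 3.3.** *Suppose epoch $j$ starts with $\Psi(y)\le\mathcal E_j$. With probability at least $1-2\gamma$,*

$$\|y-x^*\|_P^2\le20\mathcal E_j/\gamma\qquad\text{and}\qquad\operatorname{tr}(\Sigma P^{-1})\le\bar\tau.$$

*Proof.* Write $\mathcal E=\mathcal E_j$ and $k=2^j$. The signs in $u$ are independent of the tests. By Lemmas 3.1 and 3.2,

$$\frac1k\,\mathbb E[\mathbf 1_{\rm pass}\langle u,y-x^*\rangle^2]=\mathbb E[\mathbf 1_{\rm pass}\langle v_1,y-x^*\rangle^2]\le12\mathcal E+4\cdot2^{-\lambda}\le16\mathcal E.$$

Thus $\mathbb E\|y-x^*\|_P^2\le20\mathcal E$, and Markov's inequality gives the first claim.

For the second, write $P=\mathcal EI+\sum_{t\le N}z_tz_t^\top$, where $z_t=\mathbf 1_{\rm pass}\,u/\sqrt{Nk}$ for the $t$-th pool. Add an independent copy $z_{N+1}$. Let $P_+=P+z_{N+1}z_{N+1}^\top$ and $X=\|z_{N+1}\|_{P^{-1}}^2$. Since $\sum_{t\le N+1}z_t^\top P_+^{-1}z_t\le d$, exchangeability and the Sherman–Morrison formula give

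$$\mathbb E\frac X{1+X}\le\frac dN=\frac\gamma{40}.$$

Fix $P$ with $\tau:=\operatorname{tr}(\Sigma P^{-1})>\bar\tau$. For the extra pool, let $Y=\|u\|_{P^{-1}}^2$, whether or not it passes. Then $\mathbb EY=k\tau$. Expanding over the signs and using $\|v\|_{P^{-1}}^2\le1/\mathcal E$, we get

$$\mathbb EY^2\le3(k\tau)^2+k\tau/\mathcal E\le4(k\tau)^2,$$

because $\tau>1/(\gamma^3\varepsilon)=1/(k\mathcal E)$. By Paley–Zygmund, $Y\ge k\tau/2$ with probability at least $1/16$. By Lemma 3.2, this occurs and the pool passes with probability at least $1/20$. In that case $X\ge\tau/(2N)\ge1$.

Hence $\mathbb E[X/(1+X)\mid P]\ge1/40$ whenever $\tau>\bar\tau$. It follows that $\Pr[\tau>\bar\tau]\le\gamma$. ∎

**Lemma 3.4.** *Let $\mathcal K'\subseteq\mathcal K$ be closed and convex, with $x^*\in\mathcal K'$. With probability at least $1-3\lambda\gamma$, Descend$(\mathcal K')$ returns a point with $\Psi\le\mathcal E_J$.*

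*Proof.* Initially $\Psi(y)\le\mathcal E_0$. Suppose epoch $j<J$ starts with $\Psi(y)\le\mathcal E_j$, and condition on a matrix $P$ satisfying Lemma 3.3. The far-row estimate has norm at most $3\alpha$. Lemmas 2.3 and 3.1 give

$$\mathbb E\big[\|\hat g_t\|_{P^{-1}}^2\mid x_t\big]\le16\lambda^2\bar\tau\Big(3\alpha+\frac{4\Psi(x_t)}\varepsilon\Big)+\frac{18\alpha^2}{\mathcal E_j}\le\frac{\varepsilon\alpha+\Psi(x_t)}\eta,$$

where we used $\alpha/\mathcal E_j\le1/\varepsilon\le\bar\tau$. Projection gives

$$\|x_{t+1}-x^*\|_P^2\le\|x_t-x^*\|_P^2-2\eta\langle\hat g_t,x_t-x^*\rangle+\eta^2\|\hat g_t\|_{P^{-1}}^2.$$

Each $\hat g_t$ uses fresh randomness, so it is conditionally unbiased for $\nabla\tilde\Phi(x_t)$. Sum over $t$ and apply part 1 of Lemma 3.1. For $\bar\Psi=\frac1m\sum_t\mathbb E\Psi(x_t)$, this gives

$$\bar\Psi\le2\varepsilon\alpha+\frac{10\mathcal E_j}{\gamma\eta m}+\frac{\varepsilon\alpha+\bar\Psi}2.$$

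Thus $\bar\Psi\le5\varepsilon\alpha+\gamma\mathcal E_j/4\le\gamma\mathcal E_j/2$. By Markov's inequality, the random iterate has $\Psi\le\mathcal E_{j+1}$ except with probability $\gamma$. A union bound over the epochs finishes the proof. ∎

It remains to remove the smoothing.

**Lemma 3.5.** *Suppose $\Psi(y)\le\mathcal E_J$. With probability $1-O(\lambda\gamma)$, the set $\mathcal K'$ defined by (6) contains $x^*$, and every $x\in\mathcal K'$ satisfies*

$$\Phi(x)-\tilde\Phi(x)=O(\lambda\mathcal E_J/\gamma^3).$$

*Proof.* Write $\mathcal E=\mathcal E_J$. Fix a scale $s$. Its pools have size $k=\gamma^3s/\mathcal E$.

We first show that $x^*$ satisfies (6). Let $Z=\mathbf 1_{\mathcal I_y}\ell_s(x^*)$. For $\theta<s$ we have $h_1(r/s)=h_s(r)/s\le h_\theta(r)/s$. Part 4 of Lemma 3.1 therefore gives $k\,\mathbb Eh_1(Z)\le10k\mathcal E/s=10\gamma^3$. Splitting at $|Z|=1$, we get

$$\mathbb E\Big|\sum_{j\le k}\xi_jZ_j\Big|\le\sqrt{k\,\mathbb E[Z^2\mathbf 1_{|Z|\le1}]}+k\,\mathbb E[|Z|\mathbf 1_{|Z|>1}]\le\sqrt{20\gamma^3}+20\gamma^3.$$

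By Lemma 3.2, atoms outside $\mathcal I_y$ add at most $2^{-\lambda}\cdot3k/s\le3\gamma^3$ to $\mathbb E[\mathbf 1_{\rm pass}|\chi_s(x^*)|]$. The total is at most $\gamma/32$. So $x^*$ violates (6) with probability at most $\gamma$.

Next, let $\mu_s(x)=\mathbb E\,c(\ell_s(x))^2$. As $x$ varies, the sets of affine functions $\{\chi:|\chi(x)|\ge1\}$ are unions of two halfspaces in $\mathbb R^{d+1}$. They have VC dimension $O(d)$. With probability at least $1-2\gamma$, their empirical frequencies among the $N$ pools are all accurate to $1/64$, and at most $N/100$ pools fail.

On this event, suppose $k\mu_s(x)\ge8$. By Lemma 2.2, the left side of (6) is at least $\frac3{32}-\frac1{64}-\frac1{100}>\frac1{32}$. Thus every $x\in\mathcal K'$ has

$$s\,\mu_s(x)\le8s/k=8\mathcal E/\gamma^3.$$

Take a union bound over the $J+1$ scales.

Finally, for $\theta<\varepsilon$,

$$h_\theta(r)-h_\varepsilon(r)=\frac12\int_\theta^\varepsilon c(r/t)^2\,dt.$$

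The range $t\in(s/2,s]$ contributes at most $s\,\mathbf 1_{\theta<s}\,c(r/s)^2$. The range below the last scale contributes at most $2^{-J}\varepsilon=\mathcal E/\gamma^3$. Taking expectations gives $\Phi(x)-\tilde\Phi(x)\le\sum_ss\,\mu_s(x)+\mathcal E/\gamma^3$. ∎

**Proof of Theorem 1.3.** For the right guess, apply Lemma 3.4, then Lemma 3.5, then Lemma 3.4 again. With probability $1-O(1/\lambda)$, the candidate lies in $\mathcal K'$ and has $\tilde\Phi(\hat x_\sigma)\le\Phi(x^*)+\mathcal E_J$. Therefore

$$F(\hat x_\sigma)-F(x^*)=O(W\lambda\mathcal E_J/\gamma^3)=O(\lambda^9\varepsilon\sigma)=O\Big(\frac{\sigma}{\lambda\sqrt T}\Big).$$

There are at most $\lambda$ candidates. Average $\lambda^5/\varepsilon^2$ fresh copies of the estimators of Section 2.1 and Lemma 2.4. By Chebyshev's inequality, with probability $1-O(1/\lambda)$, every candidate $x$ receives estimates satisfying

$$|\hat F_{\rm far}(x)-F_{\rm far}(x)+F_{\rm far}(0)|\le\varepsilon\sigma_*,\qquad|\hat F_{\rm near}(x)-F_{\rm near}(x)|\le\varepsilon(F_{\rm near}(x)+\delta G).$$

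Define

$$\mathrm{score}(x)=\hat F_{\rm far}(x)+\frac{\hat F_{\rm near}(x)+\varepsilon\delta G}{1-\varepsilon}.\tag{7}$$

Then $\mathrm{score}(x)+F_{\rm far}(0)-F(x)$ lies between $-\varepsilon\sigma_*$ and $\varepsilon\sigma_*+4\varepsilon(F_{\rm near}(x)+\delta G)$.

Near rows have $f_i(x^*)\le3\|g_i^*\|$, and $F_{\rm far}$ is $3\sigma_*$-Lipschitz on the ball. For the right guess it follows that $F_{\rm near}(\hat x_\sigma)=O(\sigma)$. Selecting by score thus loses only $O(\varepsilon\sigma)$. Since $\sigma\le2(\sigma_*+\delta G)$, the stated error and success probability follow for large $C$.

The algorithm stores $(m+N+\varepsilon^{-2})\lambda^{O(1)}$ vectors of $O(d)$ words, which is the claimed space.

To form the pools in one pass, generate each pool's random indices in increasing order, one at a time, and keep their next indices in a priority queue. Every pool has at most $K=\mathrm{poly}(T,d,1/\delta)$ members. Far rows are drawn by weighted reservoir sampling, in batches as large as the number of reservoirs. This gives the stated time for the pass, and the post-processing cost is immediate from Algorithm 1. ∎

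## 4 Tight Space Bounds

We now prove Theorem 1.4. Both of its losses are $1$-smooth, so we take $L_i=\|a_i\|^2$. For small $T$, a fixed sampling distribution suffices.

**Lemma 4.1.** *For arbitrary smooth convex $f_i$, storing $O(T^{3/2})$ of them in one pass suffices for error $\mathcal B_T$ with probability $0.9$.*

*Proof.* Draw $m$ independent samples with probabilities proportional to $\|\nabla f_i(0)\|+L_iD$. These weights bound the gradient norms on $B_D$, and their mean is at most $\sigma_*+2\bar LD$. The gradient estimate at $x$ therefore has second moment at most $(\sigma_*+2\bar LD)\sigma(x)$. By (2), (3) and Jensen's inequality,

$$e^2\le\frac{18T^{3/2}}m\,\mathcal B_T\big(\mathcal B_T+\sqrt{2\mathcal B_Te}\big).$$

For a suitable $m=O(T^{3/2})$, this gives $e\le\mathcal B_T/10$. Output the average iterate and apply Markov's inequality. ∎

The lower bound uses the following matrix.

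**Lemma 4.2.** *Let $q$ be odd, $\mathcal U=\{u\in\{\pm1\}^q:u_1=1\}$ and $m=|\mathcal U|$. The matrix $(\operatorname{sgn}\langle u,y\rangle)_{y,u\in\mathcal U}$ has least singular value at least $\sqrt m/q$.*

*Proof.* Write $q=2a+1$. The matrix is a convolution on $\mathcal U$. Its eigenvalues are $m$ times the odd-degree Fourier coefficients of majority on $q$ bits. By [OD14, Theorem 5.19], their magnitudes are

$$\binom ab\binom{2a}a\Big/\binom{2a}{2b},\qquad0\le b\le a.$$

Vandermonde's identity and log-concavity give $\binom{2a}{2b}\le(a+1)\binom ab^2$. Each squared eigenvalue is therefore at least $\binom{2a}a/(a+1)\ge m/q^2$. ∎

**Proof of Theorem 1.4.** The upper bounds follow from Lemma 4.1 and Theorem 1.3. In the latter, choose an inverse-polynomial $\delta$ with $\delta G\le\bar LD/\sqrt T$; the case $A=0$ is trivial.

For the lower bounds, Alice feeds random rows to the algorithm and sends its state to Bob. Bob runs several continuations of the stream and recovers most of her bits.

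**Parameters.** We reuse letters from earlier sections. Let $\lambda=\lceil C'\log(2Td)\rceil$ for a large constant $C'$. We may assume $\min\{T,d\}\ge\lambda^{10}$. Let $m=2^{q-1}$ be the largest power of four that is at most $T/\lambda^9$. Let $d'\in[d/8,d/2]$ be a power of four. Choose unit vectors $\omega_1,\dots,\omega_k$ as follows.

- For $H$, take $k=\min\{\sqrt m,\lceil d'/(\lambda^4\sqrt m)\rceil\}$ standard basis vectors. Note that $(k-1)^2\le d'/\lambda^4$.
- For $H_{\rm dz}$, take $k=\sqrt m$ normalized sign vectors of dimension $O(\lambda^3)$, with pairwise inner products of magnitude at most $1/(6q)$. They exist by Hoeffding's inequality.

In both cases the vectors $\omega_j\otimes u$, for $u\in\mathcal U$, fit in $d/2$ coordinates. Write $x=(w,z)$ with $z\in\mathbb R^{d'}$, and set

$$D^2=9q+1/4,\qquad R=\lambda^4m^{3/2}.$$

**The stream.** For each $j\in[k]$ and $u\in\mathcal U$, Alice inserts the row $(\omega_j\otimes u,\,v_{j,u})$ with label zero. The vectors $v_{j,u}\in\{\pm1/\sqrt{d'}\}^{d'}$ are independent and uniform.

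For a query $(j,y)\in[k]\times\mathcal U$, Bob inserts the rows $(\omega_j\otimes e_t,0)$ for $t\in[q]$. For $H$, he inserts $R$ copies with label $3y_t$. For $H_{\rm dz}$, he inserts $R$ copies with each of the labels $3y_t\pm1$. The stream has $\tilde O(T^{3/2})$ rows. Define

$$g=\sum_{u\in\mathcal U}\operatorname{sgn}\langle u,y\rangle\,v_{j,u},\qquad z_1=-\frac g{2\|g\|},\qquad x_0=(3\omega_j\otimes y,0),\qquad x_1=(3\omega_j\otimes y,z_1).$$

If $g=0$, let $z_1$ be a fixed vector of norm $1/2$. By Hoeffding's inequality and a union bound, with probability at least $0.9$ all queries satisfy

$$\|g\|^2\le\lambda m,\qquad\langle v_{j',u},z_1\rangle^2\le\lambda/d'\quad(j'\ne j,\ u\in\mathcal U).\tag{8}$$

Assume (8), and write $f=nF$.

**The value of a successful output.** Let $\hat x=(\hat w,\hat z)$ have error at most $\mathcal B_T$. By (3) and the AM–GM inequality,

$$f(\hat x)\le f(x_1)+\frac{D\,n\sigma(x_1)}{\sqrt T}+\frac{3n\bar LD^2}{2T}.$$

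Between $x_0$ and $x_1$, the rows of group $j$ have residuals of magnitude at least $5/2$. Both losses are linear there, so the cost of this group falls by $\|g\|/2$. Bob's rows have zero cost and gradient at both points. The other groups have zero cost and gradient at $x_0$.

For $H_{\rm dz}$, the other groups remain in the dead zone at $x_1$. For $H$, their cost at $x_1$ is at most $(k-1)m\lambda/d'\le\sqrt m/\lambda^3$. Their gradient norms sum to at most $\sqrt{q+1}\,(k-1)m\sqrt{\lambda/d'}=O(m)$.

In both cases $n\sigma(x_1)=O(\sqrt\lambda\,m)$, $n\bar L=O(\lambda^5m^{3/2})$ and $D^2=O(\lambda)$. Since $T\ge\lambda^9m$, we obtain

$$f(\hat x)-f(x_0)+\|g\|/2\le O(\sqrt m/\lambda^3).\tag{9}$$

**Recovering $g$.** Let $\zeta_t=\langle\omega_j\otimes e_t,\hat w\rangle-3y_t$. Bob's rows cost at least $R\sum_tH(\zeta_t)$. Applying convexity to Alice's rows at $x_0$ gives

$$f(\hat x)\ge f(x_0)+\langle g,\hat z\rangle-m\|\zeta\|_1+R\sum_tH(\zeta_t).$$

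The ball constraint gives $\|\hat z\|^2\le D^2-\|3y+\zeta\|^2\le1/4+6\|\zeta\|_1$. Since $\|g\|\le m$,

$$\begin{aligned}\|g\|\,\|\hat z-z_1\|^2&=\|g\|\big(\|\hat z\|^2+\tfrac14\big)+\langle g,\hat z\rangle\\&\le f(\hat x)-f(x_0)+\frac{\|g\|}2+\sum_t\big(7m|\zeta_t|-RH(\zeta_t)\big).\end{aligned}$$

Taking $|p|=7m/R$ in the definition of $h_1$ bounds the last sum by $49qm^2/(2R)=O(\sqrt m/\lambda^3)$. By (8) and (9), the vector $\tilde g=-2\|g\|\hat z$ therefore satisfies

$$\|\tilde g-g\|^2=4\|g\|^2\|\hat z-z_1\|^2=O(m/\lambda^{5/2}).\tag{10}$$

**Counting.** Suppose the algorithm uses $S$ bits. Alice sends the states of $O(\lambda)$ independent copies. She also sends the integer $d'\|g\|^2$ for each of the $km$ queries. Her message has $O(\lambda S+\lambda km)$ bits.

With probability at least $0.9$, a majority of the copies satisfy (10) for every query. Bob chooses an estimate that lies within twice the error radius of a majority of the estimates. It satisfies (10) with a larger constant.

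For each group $j$, Bob now inverts the matrix of Lemma 4.2. He obtains the vectors $v_{j,u}$ with total squared error at most

$$\frac{q^2}m\cdot m\cdot O(m/\lambda^{5/2})\le\frac m{100}.$$

Each incorrect sign contributes at least $1/d'$ to this error. So, with probability at least $1/2$, Bob recovers $99\%$ of Alice's $kmd'$ independent signs.

Fix random coins for which this success probability holds. Each message then accounts for at most one Hamming ball of relative radius $0.01$, which contains at most $2^{0.1kmd'}$ strings. The message must have at least $0.9kmd'-1$ bits, and hence $S=\Omega(kmd/\lambda)$.

For $H$, we have $km=\tilde\Omega(T+\sqrt T\min\{T,d\})$. For $H_{\rm dz}$, we have $km=\tilde\Omega(T^{3/2})$. ∎
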